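# The Exact Price of Best of Both Worlds in Stochastic and Deterministic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the regret on deterministic Markov decision processes (MDPs) can be for an algorithm that must also learn stochastic ones. An algorithm that is promised determinism has regret $O(SA)$. The variance-dependent algorithm MVP-V (Zhou et al., 2023) comes within two logarithmic factors of this without the promise. We prove that both factors are necessary, and we find the leading constant. Let $n=K/(SA)$, and let $S,A,H,n$ be polynomially related. The least deterministic regret of a minimax optimal algorithm is asymptotically

$$\tfrac18\,SA\ln^2 n+\tfrac12\,(S-H)_+A\ln n\,\ln H .$$

Requiring a variance-dependent bound changes $\frac18$ to $\frac14$. Both results are cases of one integral formula. With at most $m$ distinct initial states, the optimal order is $SA\ln n\cdot\min\{m,\ln n\}$. This becomes $S^2A\ln K$ when $m=S$ and $K\to\infty$. We also determine the optimal deterministic regret of model-free algorithms up to a constant factor.

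## 1 Introduction

We consider episodic reinforcement learning (RL) with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. Suppose the MDP is time-homogeneous and the total reward is at most $1$. The minimax regret is then $\widetilde\Theta(\sqrt{SAK})$ over stochastic MDPs and $\Theta(SA)$ over deterministic ones.

Zhou et al. (2023) asked for one algorithm that attains both rates. Their MVP-V has regret

$$O\big(\sqrt{\mathsf{Var}^\star SAK}\,\iota+\Gamma SA\,\iota^2\big),\qquad \iota=\ln(SAHK/\delta),\tag{1}$$

with probability $1-\delta$. Here $\mathsf{Var}^\star$ is the largest variance of the return of a policy, and $\Gamma$ is the largest support of a transition. On deterministic MDPs, (1) is $O(SA\iota^2)$. Their model-free algorithm has a $K^{1/4}$ bound there, and they leave open whether a model-free algorithm can have constant regret.

Some overhead is unavoidable. An action that has always given the same outcome may still have a rare good one, so the classical argument of Lai and Robbins (1985) forces $\Omega(SA\ln K)$. This leaves three questions:

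1. Is the second logarithm in (1) necessary?
2. Must the deterministic regret depend on $H$?
3. Does adapting to every variance level cost more than minimax optimality alone?

### 1.1 Contributions

- **A formula for the price.** We assign a number $\mathsf{Price}(\Phi)$ to each guarantee of the form $\mathbb E\,\mathsf{Regret}\le\Phi(\mathsf{Var}^\star)$. Any algorithm with that guarantee pays this much, asymptotically, on an explicit deterministic MDP (Theorem 6). A new algorithm attains it (Theorem 3).

- **Answers to the three questions.** The second logarithm is necessary. A factor $\ln H$ appears precisely when $H<S$. Variance adaptivity doubles the coefficient of $\ln^2 n$ (Corollary 8).

- **The role of initial states.** The second logarithm comes from changing initial states, which the protocol of Zhou et al. allows. For a fixed initial state we remove it, together with all dependence on $H$ (Theorem 5).

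- **Model-free algorithms.** For time-inhomogeneous MDPs, the optimal deterministic regret is $\Theta(H^2SA\ln^2K)$ when $K$ is large and $\ln K\le S$. It is attained in space $O(HSA)$ (Corollary 4 and Theorem 7).

| Required on stochastic MDPs | Initial states | Regret on deterministic MDPs | Source |
|---|---|---|---|
| Nothing | Arbitrary | $\Theta(SA)$ | Folklore |
| Variance-adaptive | Arbitrary | $O(SA\ln^2(SAHK))$ | Zhou et al. (2023) |
| Minimax optimal or variance-adaptive | At most $m$ distinct | $\Theta(SA\ln n\cdot\min\{m,\ln n\})$ | This work |
| Minimax optimal | Arbitrary | $\sim\frac18SA\ln^2n+\frac12(S-H)_+A\ln n\ln H$ | This work |
| Variance-adaptive | Arbitrary | $\sim\frac14SA\ln^2n+\frac12(S-H)_+A\ln n\ln H$ | This work |

*Table 1. Time-homogeneous MDPs with total reward at most $1$. Corollary 8 gives the parameter ranges for the last three rows.*

### 1.2 Technical Overview

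In the lower bound, the learner chooses between a safe reward of order $v$ and testing an action that has never paid. Ruling out a rare transition worth about $v$ costs regret $\ln(vK/\Phi(v))$ per action. We then present an initial state with a smaller safe reward, or with more time to repeat the action. Rarer transitions now matter, and the old tests no longer exclude them. The costs at successive scales add up to an integral.

For the upper bound, we record the first outcome of each state-action pair and plan in the resulting deterministic model. A path receives one bonus, determined by its least-tested pair. If the optimal policy is much better than its recorded path, then an outcome contradicting the record has probably been seen already. This argument uses no union bound, which lets the constants match.

### 1.3 Paper Overview

Section 3 fixes the setting and Section 4 defines the price. Sections 5 and 6 give the algorithms. Section 7 gives the lower bounds and the resulting characterization. Full proofs are in the appendix.

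## 2 Related Works

**Minimax optimal regret bounds.** Zhang et al. (2021) obtained $\widetilde O(\sqrt{SAK}+S^2A)$ in our setting. Zhang et al. (2022) and Zhou et al. (2026) removed the dependence on $H$, with larger additive terms.

Two recent papers study logarithms in the *leading* term. Zamir et al. (2026b) remove them for time-inhomogeneous MDPs, with an additive term $H^3S^2A\ln^2K$. Chen (2026) shows that an unbounded factor must multiply $\sqrt{SAK}$ in the homogeneous case. That construction encodes a context in the remaining time, as part of ours does. Our subject is the *additive* term, on instances where the leading term vanishes.

**Variance-dependent results.** Zanette and Brunskill (2019), Zhou et al. (2023), Zhang et al. (2024) and Chen et al. (2025) give bounds that adapt to variance. The lower bounds of Zhou et al. (2023) have the form $\sqrt{\mathcal V SAK}$ and say nothing at $\mathcal V=0$. For average-reward MDPs, Zamir et al. (2026a) show that not knowing the bias span increases the additive term. In our problem the range of the return is known.

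**The cost of adaptivity.** The closest earlier lower bounds are the $\ln K$ bounds of Lai and Robbins (1985) and Burnetas and Katehakis (1996). We know of no stronger bound for deterministic tabular MDPs. Trade-offs between guarantees on different bandit instances appear in Lattimore (2015) and Hadiji and Stoltz (2023). Kleinberg et al. (2010) obtain lower bounds from phases with different available arms.

We also borrow the following ideas:

- the tree of actions from Domingues et al. (2021);
- a confidence level that shrinks with the count from Audibert and Bubeck (2009);
- switching algorithms after a failed test from Bubeck and Slivkins (2012);
- maximizing visits to a pair from Zhang et al. (2022);
- the doubly exponential grid from Cesa-Bianchi et al. (2013).

## 3 Preliminaries

**Notations.** We write $y_+=\max\{y,0\}$, $\ln_+y=(\ln y)_+$ and $n=K/(SA)$. A *pair* is a state-action pair $x=(s,a)$. An *outcome* is a reward together with a next state.

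**Conditions for MDPs.** Rewards are nonnegative. Except in Corollary 4 and Theorem 7, we impose the two conditions of Zhou et al. (2023).

*Condition 1.* The return of an episode is at most $1$ almost surely, for every policy and initial state.

*Condition 2.* The reward and transition laws do not depend on the step.

An MDP is *deterministic* if every pair has only one possible outcome.

**Episodic RL.** The initial states $s_1^1,\dots,s_1^K$ form an arbitrary fixed sequence. In episode $k$ the learner sees $s_1^k$ and chooses, possibly at random, a deterministic Markov policy $\pi^k$. The policy may depend on the step. The learner knows $S,A,H,K$.

**Performance measure.** Let $V_1^\pi$ be the expected return of $\pi$, and let $V_1^\star$ be the optimal value. Then

$$\mathsf{Regret}=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

For an algorithm $\mathcal B$, let $R_{\mathcal B}(M)$ be its largest expected regret on $M$ over all sequences of initial states. The quantity $\mathsf{Var}^\star$ is the largest variance of the return, over deterministic Markov policies and initial states.

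**Definition 1.** An algorithm is *minimax optimal with slack $\beta$* if, on every MDP,

$$\mathbb E\,\mathsf{Regret}\le\beta(\sqrt{SAK}+\Gamma SA).$$

It is *variance-adaptive with slack $\beta$* if, on every MDP,

$$\mathbb E\,\mathsf{Regret}\le\beta(\sqrt{\mathsf{Var}^\star SAK}+\Gamma SA).$$

The second property implies the first. By (1) with $\delta=1/K$, MVP-V is variance-adaptive with some slack $\beta_0=\mathrm{polylog}(SAHK)$. Zhou et al. also allow a minimum with a second variance quantity in (1). That only strengthens the guarantee, so our lower bounds apply to it.

## 4 Variance Profiles and Their Price

**Definition 2.** A *profile* is a nondecreasing function $\Phi:[0,1]\to[1,\infty)$ such that $\Phi(v)/\sqrt v$ is nonincreasing on $(0,1]$. An algorithm *meets* $\Phi$ on an MDP if $\mathbb E\,\mathsf{Regret}\le\Phi(\mathsf{Var}^\star)$. Define

$$\lambda(v)=\ln_+\frac{vK}{\Phi(v)},\qquad \Lambda=\lambda(1),\qquad I=\int_0^1\lambda(v)\,\frac{dv}{v},$$

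$$\mathsf{Price}(\Phi)=SA\,I+(S-H)_+A\,\Lambda\ln H .$$

Overlooking an improvement of size $v$ costs about $vK$. The learner can therefore afford to overlook it with probability about $e^{-\lambda(v)}$. We always have $\Lambda^2/2\le I\le\Lambda^2$ (Lemma 11).

The two main examples are the following.

- For $\Phi\equiv\sqrt{SAK}$, we have $\lambda(v)=\ln_+(v\sqrt n)$ and $I=\frac18\ln^2n$.
- For $\Phi(v)=\sqrt{vSAK}+SA$, we have $\lambda(v)=\frac12\ln_+(vn)+O(1)$ and $I\sim\frac14\ln^2n$.

Both have $\Lambda\sim\frac12\ln n$. The first guarantee ignores scales below $n^{-1/2}$, while the second must continue down to $n^{-1}$. This explains the factor of two.

## 5 Results for Arbitrary Initial States

**Common notations.** The *skeleton* records the first outcome observed at each pair. A *surprise* is a later outcome that differs from the record.

A *path* $\tau$ is a sequence of $H$ actions rolled out in the skeleton from the current initial state. To play it, the learner takes its $h$-th action at step $h$, whatever the state. Let $G(\tau)$ be its total recorded reward, truncated at $1$. Let $d_\tau(x)$ be its number of visits to $x$.

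Let $N(x)$ count the visits to $x$ outside the discovery episodes defined below. The *coverage* of $\tau$ and the *bonus* at coverage $c$ are

$$c(\tau)=\min_{x:\,d_\tau(x)>0}\frac{N(x)}{d_\tau(x)},\qquad b(c)=\sup\{v\in(0,1]:cv<\lambda(v)\},$$

with $\sup\emptyset=0$. All ties are broken by a fixed rule.

**Algorithm 1 (Audit).** The inputs are a profile $\Phi$ and an algorithm $\mathcal B$. Set $\gamma=1/\lceil\Lambda+1\rceil$. In each episode, apply the first available step.

1. *Discover.* If recorded outcomes lead to a state with an untried action within $H-1$ steps, go there and try it. Take action $1$ afterwards.
2. *Prime.* If the state of an unmarked pair is reachable within $(1-\gamma)H$ steps, play a path that visits this pair as often as possible. Mark the pair.
3. *Test.* Play a path maximizing $G(\tau)+b(c(\tau))$.

After the first episode containing a surprise, run a fresh copy of $\mathcal B$ on the remaining episodes.

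**Algorithm description.** When Step 1 is unavailable, every path from the current initial state is known. Since $b$ is nonincreasing, $b(c(\tau))=\max_x b(N(x)/d_\tau(x))$. So Step 3 can be solved by enumerating $x$ and running a dynamic program over the step, the state and the number of visits to $x$.

**Theorem 3.** *Let $\Phi$ be a profile with $\Lambda\ge1$. For an absolute constant $C$, set*

$$R_{\det}=\mathsf{Price}(\Phi)+C\,SA\big(\Lambda\ln(2\Lambda)+\ln(2S)\big).$$

*Audit has regret at most $R_{\det}$ on every deterministic MDP. On every MDP $M$,*

$$\mathbb E\,\mathsf{Regret}\le R_{\mathcal B}(M)+2\Phi(\mathsf{Var}^\star)+R_{\det}.$$

**Proof sketch.** The full proof is in Appendix B.1. We charge each bonus to the pair attaining the coverage and integrate over that pair's count. This gives $I$ per pair, and another $\Lambda\ln H$ if the pair is charged before it is primed.

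Such a pair lies almost $H$ steps from the initial state. All states on the first part of the way have already been primed, so only about $(S-H)_+$ states can incur the extra charge.

**Corollary.** Following Zhou et al. (2023), call an algorithm for time-inhomogeneous MDPs *model-free* if it stores $O(HSA)$ numbers.

**Corollary 4.** *Drop Conditions 1 and 2, let every reward lie in $[0,1]$, and let $K\ge2$. For every model-free $\mathcal B$, there is a model-free algorithm with regret $O(H^2SA\ln^2K)$ on deterministic MDPs and*

$$\mathbb E\,\mathsf{Regret}\le R_{\mathcal B}(M)+O\big(\sqrt{\mathsf{Var}^\star HSAK}+H^2SA\ln^2K\big)$$

*on every MDP $M$.*

One can take $\mathcal B$ to be the algorithm UCB-Advantage-V of Zhou et al., whose own deterministic bound is $\widetilde O((H^{15}S^5A^3K)^{1/4})$. Thus the space restriction does not force polynomial growth in $K$.

## 6 Results for Few Initial States

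For $n\ge3$, define

$$i^\star=\lceil\log_2\ln n\rceil,\qquad \epsilon_i=n^{2^{-i}-1},\qquad \ell_i=1+2^{-i}\ln n .$$

Let $\Delta(\tau)=\max_{\tau'}G(\tau')-G(\tau)$, where $\tau'$ has the same initial state as $\tau$. Put $\Delta_i(\tau)=\max\{\Delta(\tau),\epsilon_i\}$.

**Algorithm 2 (Staged-Audit).** Keep Step 1 and the handover to $\mathcal B$. Replace Steps 2 and 3 by a separate plan for each initial state $s$. The plan advances in the non-discovery episodes that start at $s$.

- For $i=0,\dots,i^\star$, and for each pair $x$ on some path from $s$, choose $\tau$ maximizing $d_\tau(x)/\Delta_i(\tau)$. Play it $\lceil\ell_i/\Delta_i(\tau)\rceil$ times.
- After the last stage, always play a path with $\Delta(\tau)=0$.

**Theorem 5.** *Suppose at most $m$ distinct initial states occur. Staged-Audit has regret $O(mSA\ln n)$ on every deterministic MDP. On every MDP $M$,*

$$\mathbb E\,\mathsf{Regret}\le R_{\mathcal B}(M)+O\big(m\ln n\,(\sqrt{\mathsf{Var}^\star SAK}+SA)\big).$$

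**Proof sketch.** The full proof is in Appendix B.2. Stage $i$ costs $O(\ell_i)$ per pair, and $\sum_i\ell_i=O(\ln n)$. It detects deviations of probability between $\epsilon_i$ and $\epsilon_{i-1}$ before they cause much regret.

## 7 Regret Lower Bounds

The MDPs and initial states below do not depend on the algorithm. The bounds remain true if the rewards and the whole sequence of initial states are announced in advance. Proofs are in Appendix B.3.

**Theorem 6.** *Let $S\ge8$, $A\ge4$ and $H\ge7\log_2S$. Let $\Phi$ be a profile with $\Lambda\ge40$.*

*(a) For each $1\le m\le S$, there are a deterministic MDP and a sequence with at most $m$ distinct initial states with the following property. Any algorithm that meets $\Phi$ on that sequence, for all MDPs with $\Gamma\le2$, satisfies on this MDP*

$$\mathbb E\,\mathsf{Regret}=\Omega\big(SA\,\Lambda\min\{m,\Lambda\}\big).$$

*(b) Suppose $S\to\infty$, $\ln S=o(H)$, $\ln S=O(\Lambda)$ and $\Lambda=o(S)$. With unrestricted initial states, the same statement holds with*

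$$\mathbb E\,\mathsf{Regret}\ge(1-o(1))\,(1-3/A)\,\mathsf{Price}(\Phi).$$

**Theorem 7.** *Consider time-inhomogeneous MDPs with rewards in $[0,1]$. Let $S,A,H$ be as in Theorem 6, and let $K$ exceed an absolute constant. Any algorithm with worst-case expected regret at most $HK^{3/4}$ has expected regret*

$$\Omega\big(H^2SA\ln K\cdot\min\{S,\ln K\}\big)$$

*on some deterministic MDP.*

So constant deterministic regret is impossible for such algorithms, whether or not they are model-free. Corollary 4 is optimal when $\ln K\le S$.

**Corollary 8.** *Let $S,A,H$ be as in Theorem 6. Fix $c>0$ and a large absolute constant $C$. Assume $n\ge\max\{S^c,C\}$ and $C(\beta_0+\ln^2K)\le\beta\le n^{1/4}$. Consider the least worst-case expected regret on deterministic MDPs within either class of Definition 1.*

*(a) With at most $m\le S$ distinct initial states, it is $\Theta(SA\ln n\cdot\min\{m,\ln n\})$ for both classes. The constants may depend on $c$.*

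*(b) Suppose also that $S,A\to\infty$, $\ln S=o(H)$, $\ln n=o(S)$ and $\beta=n^{o(1)}$. With unrestricted initial states, it is*

$$(1+o(1))\Big(a\,SA\ln^2n+\tfrac12(S-H)_+A\ln n\,\ln H\Big).$$

*Here $a=\frac18$ for minimax optimal algorithms and $a=\frac14$ for variance-adaptive algorithms.*

For polynomially related parameters and $\delta=1/K$, the deterministic bound $O(SA\iota^2)$ of MVP-V can therefore be improved only by a constant factor.

For fixed $S,A,H$ and $K\to\infty$, the optimal rate is $\Theta(S^2A\ln K)$, although every transition has support one. This does not contradict a bound $\widetilde O(SA)$, because the quadratic regime needs $\ln K\gtrsim S$.

## 8 Conclusion

We determined what a guarantee on stochastic MDPs costs on deterministic ones. The cost is an integral over the variance levels that the guarantee protects, plus a horizon term that vanishes when $H\ge S$.

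Our upper bounds hold in expectation, and the constants match only as $A\to\infty$. The exact constant for fixed $A$ remains open. So does the price when initial states are drawn independently from a distribution with large support.

## A Technical Lemmas

**Lemma 9** (Bretagnolle–Huber; Theorem 14.2 in Lattimore and Szepesvári, 2020). *For probability measures $\mathbb P,\mathbb Q$ and an event $E$,*

$$\mathbb P(E^c)+\mathbb Q(E)\ge\tfrac12e^{-\mathsf{KL}(\mathbb P,\mathbb Q)}.$$

**Lemma 10** (Chain rule; Lemma 5 in Domingues et al., 2021). *Suppose $M$ and $M'$ differ only in one transition law, which is $p$ in $M$ and $p'$ in $M'$. Run the same algorithm on both for a fixed number of episodes. The divergence of the two histories is $\mathsf{KL}(p,p')$ times the expected number of uses of that transition in $M$.*

**Lemma 11.** *Let $\Phi$ be a profile with $\Lambda>0$. Then $\lambda$ is nondecreasing, and for $y\ge0$,*

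$$(\Lambda-y)_+\le\lambda(e^{-y})\le(\Lambda-y/2)_+ .$$

*Hence $\Lambda^2/2\le I\le\Lambda^2$. Moreover, $\Phi(\rho)\min\{1,\sqrt{v/\rho}\}\le\Phi(v)$ for $\rho\in(0,1]$ and $v\in[0,1]$.*

*Proof.* The function $v/\Phi(v)$ is the product of the nondecreasing functions $\sqrt v$ and $\sqrt v/\Phi(v)$. The display follows from $\sqrt v\,\Phi(1)\le\Phi(v)\le\Phi(1)$. Integrating it over $y$ bounds $I$. The last claim follows from the monotonicity of $\Phi$ if $\rho\le v$, and from that of $\Phi(v)/\sqrt v$ if $0<v<\rho$. It is trivial at $v=0$. ∎

## B Missing Proofs

### B.1 Audit (Algorithm 1)

**Summary of notations.** Draw an outcome $\omega(x)$ for every pair, independently and in advance. Let the first visit to $x$ return $\omega(x)$, and let later visits return fresh samples. This does not change the law of the interaction.

The *ideal run* is the run of the algorithm when every visit to $x$ returns $\omega(x)$. It is determined by $\omega$, and the real run agrees with it until the first surprise. We use the following notation.

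- $\mathcal K$ is the set of non-discovery episodes of the ideal run. For $k\in\mathcal K$, $\tau^k$ is the path played, and $\mathsf{reg}_k$ is the regret of its policy in the true MDP.
- $Z_k$ is the probability, given $\omega$, that no surprise occurs before episode $k$.
- $\theta_x$ is the probability that a fresh outcome at $x$ equals $\omega(x)$, and $\rho(\tau)=1-\prod_x\theta_x^{d_\tau(x)}$.
- $\tau_k^\star$ is the path that a fixed optimal policy of the true MDP follows in $\omega$ from $s_1^k$. Its coverage at the start of episode $k$ is $c_k^\star$.
- $\rho_k=\rho(\tau_k^\star)$ and $g_k=V_1^\star(s_1^k)-G(\tau_k^\star)$.
- In a test episode, $b_k=b(c(\tau^k))$.

*Proof of Theorem 3.* The ideal run has at most $SA$ discovery episodes and at most $SA$ priming episodes. Each has regret at most $1$.

On a deterministic MDP, a test episode has regret at most $b_k$, by the choice of $\tau^k$. Lemma 13 below gives the first claim.

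On a general MDP, the choice of $\tau^k$ and Lemma 12(ii) give, for a test episode,

$$\mathsf{reg}_k\le\big(g_k-b(c_k^\star)\big)_++b_k+\rho(\tau^k).$$

Suppose the first term is positive. Then $1\ge\rho_k\ge g_k>b(c_k^\star)$. Apply the definition of $b$ at $v=1$ and at $v=\rho_k$. This gives $c_k^\star\ge\Lambda\ge1$ and $\rho_kc_k^\star\ge\lambda(\rho_k)$. By Lemmas 12(iii) and 11,

$$Z_kg_k\le\sqrt e\,\frac{\Phi(\rho_k)}{\rho_kK}\min\big\{\rho_k,\sqrt{\rho_k\mathsf{Var}^\star}\big\}\le\frac{2\Phi(\mathsf{Var}^\star)}{K}.$$

Multiply the bound on $\mathsf{reg}_k$ by $Z_k$ and sum over test episodes. The three terms contribute at most $2\Phi(\mathsf{Var}^\star)$, $\sum_kb_k$ and $1$. Lemmas 12(i) and 13 complete the proof. ∎

**Lemma 12.** *The following hold for Algorithms 1 and 2.*

*(i) $\mathbb E\,\mathsf{Regret}\le R_{\mathcal B}(M)+SA+\mathbb E\sum_{k\in\mathcal K}Z_k\,\mathsf{reg}_k$.*

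*(ii) For $k\in\mathcal K$, $\mathsf{reg}_k\le g_k+G(\tau_k^\star)-G(\tau^k)+\rho(\tau^k)$. Also, $\sum_{k\in\mathcal K}Z_k\rho(\tau^k)\le1$.*

*(iii) For $k\in\mathcal K$, $g_k\le\rho_k$. If $c_k^\star\ge1$, then*

$$Z_kg_k\le\sqrt e\,e^{-\rho_kc_k^\star}\min\big\{\rho_k,\sqrt{\rho_k\mathsf{Var}^\star}\big\}.$$

*Proof.* After the handover, $\mathcal B$ sees fresh samples for at most $K$ episodes. Per-episode regret is nonnegative, so it contributes at most $R_{\mathcal B}(M)$. Before the handover, the real policies are those of the ideal run. This proves (i).

Now fix $\omega$, a deterministic Markov policy $\pi$ and an initial state $s$. Let $\tau$ be the corresponding path. Write $\rho=\rho(\tau)$ and $g=V_1^\pi(s)-G(\tau)$.

Let $X$ be the return of $\pi$ in an independent episode. With probability $1-\rho$, all its outcomes agree with $\omega$, and then $X=G(\tau)$. Both quantities lie in $[0,1]$, so $|g|\le\rho$. By Cauchy–Schwarz,

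$$g^2\le\rho\,\mathbb E(X-G(\tau))^2\le\rho\,(\mathsf{Var}^\star+g^2).$$

Therefore

$$|g|\le\rho,\qquad (1-\rho)g^2\le\rho\,\mathsf{Var}^\star.\tag{2}$$

Applying (2) to the played policy gives the first part of (ii). For $k\in\mathcal K$, every visit on $\tau^k$ is a repeat visit. Thus $Z_k\rho(\tau^k)=Z_k-Z_{k+1}$, and these differences sum to at most $1$.

Every visit counted in $N(x)$ is also a repeat visit. Hence, at the start of episode $k$,

$$Z_k\le\prod_x\theta_x^{N(x)}\le(1-\rho_k)^{c_k^\star}.$$

For $c_k^\star\ge1$ we have $(1-\rho_k)^{c_k^\star-1/2}\le\sqrt e\,e^{-\rho_kc_k^\star}$. By (2), $\sqrt{1-\rho_k}\,g_k\le\min\{\rho_k,\sqrt{\rho_k\mathsf{Var}^\star}\}$. Together these give (iii). ∎

**Lemma 13.** *For every $\omega$, the bonuses in the ideal run of Audit satisfy*

$$\sum_kb_k\le\mathsf{Price}(\Phi)+O\big(SA(\Lambda\ln(2\Lambda)+\ln(2S))\big).$$

*Proof.* Let $l(x)$ be the length of the shortest cycle of $\omega$ that uses $x$. Set $U(x)=\lceil H/l(x)\rceil$, or $U(x)=1$ if there is no such cycle. No path visits $x$ more than $U(x)$ times.

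A priming episode for $x$ can reach it with at least $\gamma H$ steps left. If $x$ is on a cycle, it therefore makes at least $\lceil\gamma H/l(x)\rceil\ge\gamma U(x)$ visits, because $1/\gamma$ is an integer. The bound $\gamma U(x)$ also holds when there is no cycle.

*Charging.* Consider a test episode with $b_k>0$. Let $x$ attain the coverage of $\tau^k$, and write $N=N(x)$, $d=d_{\tau^k}(x)$ and $U=U(x)$. The definition of $b$ and Lemma 11 give

$$b_kN/d\le\lambda(b_k),\qquad b_k\ge e^{-2\Lambda}.$$

Spread $b_k$ uniformly over the interval $(N,N+d]$, with density $b_k/d$. Intervals charged to the same pair are disjoint. For $t$ in this interval,

$$t\,b_k/d\le\lambda(b_k)+1\le\Lambda+1 .$$

Put $t_1=(\Lambda+1)U$. Since $d\le U$, we get $b_k\le t_1/t$, and hence $t\le t_1e^{2\Lambda}$. The density is therefore at most

$$f(t)=\min\Big\{1,\ \frac{1+\lambda(\min\{1,t_1/t\})}{t}\Big\}.$$

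Direct integration gives

$$\int_{t_1}^{t_1e^{2\Lambda}}f\le I+2\Lambda,\qquad \int_0^{t_1}f\le(\Lambda+1)(1+\ln H),\qquad \int_{\gamma U}^{t_1}f\le(\Lambda+1)\ln\frac{\Lambda+1}{\gamma}.$$

Call a pair *late* if it is ever charged while unmarked. A pair that is not late receives total charge at most $I+O(\Lambda\ln(2\Lambda))$. A late pair receives at most $(\Lambda+1)\ln H$ more.

*Counting late pairs.* Consider the first episode that charges an unmarked pair. Step 2 was unavailable, so this pair's state is at distance greater than $(1-\gamma)H$ from the initial state.

A shortest route to it contains distinct states at distances $0,1,\dots,\lfloor(1-\gamma)H\rfloor$. All their pairs are already marked, and none was charged while unmarked. So the number of late pairs is at most

$$A\big(S-(1-\gamma)H\big)_+\le A\big((S-H)_++\gamma S\big).$$

Since $\gamma\le1/2$, there are none unless $H<2S$. Using $\gamma(\Lambda+1)\le1$, their total extra charge is at most

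$$(S-H)_+A\Lambda\ln H+2SA\ln(2S).\qquad∎$$

*Proof of Corollary 4.* Attach the step to the state, add a terminal state, and divide rewards by $H$. The resulting MDP satisfies Conditions 1 and 2 and has $S'=HS+1$ states. If $K<16S'A$, run $\mathcal B$, since any regret is then $O(H^2SA)$.

Otherwise, apply Theorem 3 with $\Phi(v)=\sqrt{vS'AK}+S'A$. Here $\Lambda\ge1$ and $R_{\det}=O(HSA\ln^2K)$. The proof of Theorem 3 uses variances only from initial states that occur, and these are at most the original $\mathsf{Var}^\star/H^2$. Multiplying by $H$ gives both bounds.

The skeleton, counts and marks occupy space $O(HSA)$. No pair repeats within an episode, so Step 3 needs only the best return of a path through each pair. One forward and one backward dynamic program compute these within the same space. ∎

### B.2 Staged-Audit (Algorithm 2)

*Proof of Theorem 5.* We will use

$$\epsilon_0=1,\qquad \sqrt{\epsilon_{i-1}}=\epsilon_i\sqrt n,\qquad e^{\ell_i}=en\epsilon_i,\qquad \epsilon_{i^\star}\le e/n,\qquad \sum_i\ell_i=O(\ln n).$$

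Fix $\omega$ and an initial state $s$. Stage $i$ of the plan for $s$ has three properties.

- It lasts at most $2SA\ell_i/\epsilon_i$ episodes.
- Its values $\Delta(\tau^k)$ sum to at most $SA(\ell_i+1)$.
- After it ends, every path $\tau$ from $s$ has coverage at least $\ell_i/\Delta_i(\tau)$. This follows from the maximization defining the stage.

Summing the second property over stages and initial states, and adding $SA$ for discovery, proves the deterministic bound.

For a general MDP, $\tau_k^\star$, $g_k$ and $\rho_k$ are the same in all episodes starting at $s$. Call them $\tau^\star$, $g$ and $\rho$. Lemma 12(ii) gives

$$\mathsf{reg}_k\le(g-\Delta(\tau^\star))_++\Delta(\tau^k)+\rho(\tau^k).$$

The last two terms have already been bounded. It remains to bound $\sum_kZ_kg$ over these episodes, assuming $\rho\ge g>\Delta(\tau^\star)$.

If $\rho<\epsilon_{i^\star}$, the sum is at most $eK/n=eSA$. Otherwise, let $j\ge1$ be the least index with $\epsilon_j\le\rho$. Then $\sqrt\rho\le\sqrt{\epsilon_{j-1}}=\epsilon_j\sqrt n$. Split the episodes into three groups.

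1. Stage $0$ contributes $O(SA\ln n)$. Afterwards $c_k^\star\ge1$, so Lemma 12(iii) applies.
2. Stages $1,\dots,j$ last $O(SA\ln n/\epsilon_j)$ episodes. Each contributes at most $\sqrt e\,\epsilon_j\sqrt{n\mathsf{Var}^\star}$. Their total is $O(\ln n\sqrt{\mathsf{Var}^\star SAK})$.
3. After stage $j$, we have $\rho c_k^\star\ge\ell_j$, because $\Delta_j(\tau^\star)\le\rho$. Each episode contributes at most $\sqrt e\,e^{-\ell_j}\epsilon_j\sqrt{n\mathsf{Var}^\star}\le\sqrt{\mathsf{Var}^\star/n}$. Their total is at most $\sqrt{\mathsf{Var}^\star SAK}$.

Sum over the initial states and apply Lemma 12(i). ∎

### B.3 Proof of Lower Bounds

**The schedule.** Fix $\eta\in(0,1/4]$ and $y>0$. Let $D=\lfloor\log_2S\rfloor$ and $\bar d=H-D-2$. There are $L=L_1+L_2\le K$ blocks, with $L_1\ge0$ and $L_2\ge1$. Block $j$ has two parameters $(d_j,v_j)$.

- The first $L_1$ blocks have $v_j=1$ and integers $d_1<\dots<d_{L_1}<\bar d$.
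- Block $L_1+1+i$, for $0\le i<L_2$, has parameters $(\bar d,e^{-iy})$.

We require $d_1\ge(D+1)/\eta$. Put

$$u_j=\eta v_j/d_j,\qquad r_j=(1-\eta)\eta v_j,\qquad q_j=\bar d-d_j .$$

Block $j$ consists of $B=\lfloor K/L\rfloor$ episodes that start at a state $z_j$. Any remaining episodes start at $z_L$.

**The deterministic MDP $M_0$.** The states are $z_1,\dots,z_L$, a goal, an absorbing sink, and nodes $1,\dots,T$, where $T=S-L-2$. Put $T_0=T-q_1$, and require $T_0\ge1$. Nodes $1,\dots,T_0$ form the *core*. The other nodes form the *corridor*.

- At $z_j$, action $1$ is *safe*. It pays $r_j$ and leads to the sink.
- The other actions at $z_j$ are *risky*. They lead to node $T_0+q_j$ if $q_j>0$, and to node $1$ if $q_j=0$.
- At node $i$, actions $1$ and $2$ lead to nodes $2i$ and $2i+1$, or to the sink if that node does not exist.
- Action $3$ leads to node $i-1$ if $i>T_0+1$, and to node $1$ otherwise.
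- Actions $4,\dots,A$ at a node are self-loops. We call these pairs *arms*, and we call a use of one a *pull*.
- Every action at the goal pays $1$ and leads to the sink.

All other rewards are zero. The goal cannot be reached from any $z_j$ in $M_0$.

**The alternatives.** An arm $x$ is *exposed* in block $j$ if it is in the core or if $j>L_1$. For such $x$ and $j$, define $M_{x,j}$ by changing one transition: pulling $x$ leads to the goal with probability $1-e^{-u_j}$, and stays in place otherwise.

Every trajectory has at most one nonzero reward. So all these MDPs satisfy Conditions 1 and 2, and they have $\Gamma\le2$.

*Proof of Theorem 6.* We apply Lemma 14 below.

(a) Take $\eta=1/4$, $y=1$, $L_1=0$ and

$$L=L_2=\min\{m,\lfloor S/4\rfloor,\lfloor\Lambda/4\rfloor\}.$$

The assumptions give $D\ge3$, $\bar d\ge4(D+1)$, $T\ge S/2$ and $L\le\Lambda\le\ln K$. The construction is therefore valid.

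Since $\Lambda\ge40$, we have $\kappa\le\ln(128\Lambda)\le\Lambda/4$. Lemma 11 gives $\lambda(e^{-i})\ge3\Lambda/4$ for $i<L$. Thus (3) is $\Omega(SAL\Lambda)$, and $L\ge\min\{m,\Lambda\}/8$.

(b) Fix $\eta$. Take $y=\eta$ and $L_2=\lceil2\Lambda/\eta\rceil$. If $H>(1-\eta)S$, take $L_1=0$. Otherwise, start from $d_1=\lceil(D+1)/\eta\rceil$ and set

$$d_{j+1}=\min\{\bar d,\lceil(1+\eta)d_j\rceil\}$$

until $\bar d$ is reached.

In both cases $L=O(\Lambda)$, so $\kappa=o(\Lambda)$ and $T=(1-o(1))S$. The construction is valid for large $S$.

The function $\lambda$ is nondecreasing and vanishes below $e^{-2\Lambda}$. Hence $\eta\sum_{i<L_2}\lambda(e^{-i\eta})\ge I$. The second term in the bracket of (3) is therefore at least

$$(1-\eta)SI-o(S\Lambda^2).$$

Suppose $H\le(1-\eta)S$. Then $T_0\ge S-H-o(S)$ and $d_{j+1}/d_j\le1+2\eta$. Using $1-1/z\ge(\ln z)/z$ for $z\ge1$,

$$\sum_{j\le L_1}\Big(1-\frac{d_j}{d_{j+1}}\Big)\ge\frac{\ln(\bar d/d_1)}{1+2\eta}=\frac{\ln H-o(\Lambda)}{1+2\eta}.$$

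Since $\ln H=O(\Lambda)$ in this case, the first term in the bracket is at least

$$(1-2\eta)(S-H)\Lambda\ln H-o(S\Lambda^2).$$

If instead $H>(1-\eta)S$, the omitted term satisfies $(S-H)_+\Lambda\ln H\le\eta S\Lambda\ln S=O(\eta)S\Lambda^2$.

Finally, $\Lambda^2\le2I$. In both cases the regret is at least $(1-O(\eta)-o(1))(1-3/A)\mathsf{Price}(\Phi)$. Let $\eta$ tend to zero sufficiently slowly. ∎

**Lemma 14.** *Suppose an algorithm meets $\Phi$ on $M_0$ and on every $M_{x,j}$, for the initial states above. Let $\kappa=\ln(32L/\eta^2)$. Its expected regret on $M_0$ is at least*

$$\frac{1-\eta}{1+\eta}(A-3)\Bigg[T_0(\Lambda-\kappa)_+\sum_{j\le L_1}\Big(1-\frac{d_j}{d_{j+1}}\Big)+T(1-e^{-y})\sum_{i<L_2}\big(\lambda(e^{-iy})-\kappa\big)_+\Bigg].\tag{3}$$

*Proof.* Set $d_j(x)=d_j$ for core arms and $d_j(x)=\bar d$ for corridor arms.

*Step 1: two properties of the construction.*

**(P1)** In $M_0$, a risky episode from $z_j$ has regret $r_j$. The sum of $1/d_j(x)$ over its pulls is at most $1+\eta$.

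The regret is $r_j$ because the episode earns nothing. If it pulls only corridor arms, it makes at most $H-1=\bar d+D+1\le(1+\eta)\bar d$ pulls.

Otherwise it enters the core. Only action $3$ decreases the node index, so this takes at least $q_j$ steps. The episode then makes at most $H-1-q_j=d_j+D+1\le(1+\eta)d_j$ pulls in total. Each has weight at most $1/d_j$.

**(P2)** In $M_{x,j}$, a safe episode from $z_j$ has regret at least $\eta^2v_j/2$. Moreover, $\mathsf{Var}^\star\le v_j$.

A policy can reach node $1$ at step $2+q_j$, and the node of $x$ within $D$ more steps. It can then pull $x$ at least $d_j$ times before step $H$. Hence

$$V_1^\star(z_j)\ge1-e^{-\eta v_j}\ge(1-\eta/2)\eta v_j=r_j+\eta^2v_j/2 .$$

From any initial state, the return of a deterministic policy is constant or is Bernoulli with mean at most $u_jH$. If $j\le L_1$, then $v_j=1$ and the variance bound is trivial. If $j>L_1$, then $u_jH=\eta v_jH/\bar d\le v_j$.

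*Step 2: every exposed arm must be pulled.* Let $N_j(x)$ be the expected number of pulls of $x$ in $M_0$ during the first $j$ blocks. Let $E$ be the event that at least half the episodes of block $j$ are safe.

On $E^c$, the regret in $M_0$ is at least $Br_j/2\ge B\eta^2v_j/4$. On $E$, the regret in $M_{x,j}$ is at least $B\eta^2v_j/4$, by (P2). Both expected regrets are at most $\Phi(v_j)$. Markov's inequality and $B\ge K/(2L)$ give

$$\mathbb P_{M_0}(E^c)+\mathbb P_{M_{x,j}}(E)\le\frac{16L\,\Phi(v_j)}{\eta^2v_jK}.$$

The divergence from the transition of $x$ in $M_0$ to its transition in $M_{x,j}$ is exactly $u_j$. Lemmas 9 and 10, applied to the first $j$ blocks, yield

$$u_jN_j(x)\ge\big(\lambda(v_j)-\kappa\big)_+ .\tag{4}$$

*Step 3: summing over blocks.* Put $u_j(x)=\eta v_j/d_j(x)$, $u_{L+1}(x)=0$ and $N_0(x)=0$. By (P1) and summation by parts, the expected regret on $M_0$ is at least

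$$\frac{1-\eta}{1+\eta}\sum_x\sum_{j=1}^Lu_j(x)\big(N_j(x)-N_{j-1}(x)\big)=\frac{1-\eta}{1+\eta}\sum_x\sum_{j=1}^L\big(u_j(x)-u_{j+1}(x)\big)N_j(x).$$

All coefficients on the right are nonnegative, so we may keep only the exposed terms.

- For $j\le L_1$, each of the $T_0(A-3)$ core arms has coefficient $u_j(1-d_j/d_{j+1})$.
- For $j>L_1$, each of the $T(A-3)$ arms has coefficient at least $u_j(1-e^{-y})$.

Substituting (4) gives (3). ∎

*Proof of Theorem 7.* Let $W=\lfloor H/2\rfloor$, and measure returns in units of $W$. The algorithm meets the constant profile $\Phi\equiv3K^{3/4}$. For large $K$, we have $\Lambda\ge40$ and $\Lambda=\Theta(\ln K)$.

Use the states and blocks from the proof of Theorem 6(a), with $m=S$. There is no corridor. Make the following changes.

- At step $1$, the safe action stays at $z_j$. From step $2$ on, $z_j$ is absorbing.
- The goal is absorbing.
- Rewards are paid only in the last $W$ steps. They are $r_j$ per step at $z_j$ and $1$ per step at the goal.
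- Actions $4,\dots,A$ at a node lead to the sink. An arm is now such a pair together with a step $h$ satisfying $D+2\le h\le H-W$.
- In $M_{x,j}$, the arm $x$ leads to the goal with probability $1-e^{-\eta v_j}$, and to the sink otherwise.

There are $\Omega(HSA)$ arms, and an episode pulls at most one. Each arm can be reached at its step by waiting at node $1$ with action $3$ and then descending the tree.

Thus (P1) and the regret claim of (P2) hold with $d_j(x)=1$ and $u_j=\eta v_j$. The variance claim is unnecessary because $\Phi$ is constant. Steps 2 and 3 of Lemma 14 use only these facts. As in Theorem 6(a), they give $\Omega(HSA\,\Lambda\min\{S,\Lambda\})$ in the normalized units. Multiply by $W$. ∎

*Proof of Corollary 8.* Consider first the lower bounds. On MDPs with $\Gamma\le2$, a minimax optimal algorithm meets the constant profile $3\beta\sqrt{SAK}$. For this profile,

$$\lambda(v)=\ln_+\big(v\sqrt n/(3\beta)\big).$$

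A variance-adaptive algorithm meets $2\beta(\sqrt{vSAK}+SA)$. For this profile,

$$\tfrac12\ln_+(vn)-\ln(4\beta)\le\lambda(v)\le\tfrac12\ln_+(vn).$$

In both cases $\Lambda=\Theta(\ln n)$, so Theorem 6(a) gives the lower bound in (a). When $\beta=n^{o(1)}$, we have $\Lambda\sim\frac12\ln n$, and $I$ is asymptotic to $\frac18\ln^2n$ and $\frac14\ln^2n$, respectively. Theorem 6(b) gives the lower bound in (b).

For the upper bounds, let $\mathcal B$ be MVP-V with $\delta=1/K$. In (a), use Staged-Audit if $m\le\ln n$. Otherwise use Audit with $\Phi(v)=\sqrt{vSAK}+SA$. In (b), use Audit with the corresponding example profile from Section 4.

Theorems 3 and 5 show that the resulting slack is $\beta_0+O(\ln^2K)\le\beta$. They also give the stated deterministic bounds, because $\ln S=O(\ln n)$ makes the remainder in $R_{\det}$ equal to $o(SA\ln^2n)$. ∎
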